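# Arbitrary limits of sequential Monte Carlo genealogies above a sharp mixing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential Monte Carlo algorithms whose potentials are functions of the current state with values in $[1/a,a]$, and whose kernels satisfy a Doeblin minorisation with constant $\varepsilon$. Resampling is multinomial, or is a randomly permuted stochastic rounding obeying a moment bound, such as systematic resampling. If $(1-\varepsilon)a^2<1$, every subsequential limit of the genealogy, on the time scale of the number of particles, is a time-changed Kingman coalescent. If $(1-\varepsilon)a^2>1$, every exchangeable coalescent, Markovian or not, occurs. Up to a constant factor in time, it is the limit of the stationary genealogy of one time-homogeneous model that does not depend on the number of particles. Convergence is in finite-dimensional distributions at continuity times.

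## 1 Introduction

A sequential Monte Carlo (SMC) algorithm maintains $N$ particles, which it repeatedly moves with a Markov kernel and resamples according to a potential function. Resampling gives the particles a family tree. The speed at which its lines merge limits how far into the past the algorithm can estimate. In many neutral population models this tree is close to the coalescent of Kingman (1982), and it is natural to ask what must be assumed for the same to hold in SMC.

Koskela et al. (2020) gave conditions for a Kingman limit in terms of moments of the offspring counts. Brown et al. (2021) reduced them to a comparison of second and third moments. Their Corollary 1 states that, under stochastic rounding, bounded potentials suffice whenever the time scale does not explode. Nothing is asked of the kernels.

Rubenthaler (2023) found that a transition formula used in these proofs fails when fitness is inherited. Koskela et al. (2024) recovered the Kingman limit with a different clock and an extra hypothesis, which they verify under strong mixing assumptions. This leaves open what the genealogy can be under the original hypotheses, and how much mixing is needed.

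We answer both questions for potentials in $[1/a,a]$ and kernels with Doeblin constant $\varepsilon$. When $(1-\varepsilon)a^2>1$, every exchangeable coalescent is the limit of the stationary genealogy of a fixed model, up to a constant factor in time. In particular, the conclusion of the corollary above fails for every $a>1$, and no change of clock restores it. When $(1-\varepsilon)a^2<1$, only time changes of Kingman's coalescent occur on the time scale $N$, even if the model depends on time and on $N$. Particular models of selection were already known to give particular multiple-merger limits (Brunet et al., 2007; Berestycki et al., 2013).

The construction rests on the fact that a finite particle system can compute. Particles interact only through resampling, but a type whose expected frequency falls far below $1/N$ disappears. This lets the population test whether a type is present, measure its own size, and regulate its families by feedback. Computing with presence tests and elected leaders is familiar from population protocols and reaction networks (Angluin et al., 2008; Soloveichik et al., 2008), where agents interact directly.

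The threshold is the error threshold of Eigen (1971). The computing part of our population is a condensate of the kind found by Kingman (1978). Below the threshold we follow lineages as renewal processes, as in the seed-bank model of Kaj et al. (2001).

The examples are artificial, and serve to show what cannot be proved from the hypotheses. We do not treat the boundary case $(1-\varepsilon)a^2=1$ or conditional SMC.

## 2 Sequential Monte Carlo

A model consists of Markov kernels $K_t$ and potentials $g_t$ on a Polish space. Generation $t$ consists of particles $X_t^{(1)},\dots,X_t^{(N)}$, with average potential $\bar g_t$. Particle $i$ has $\nu_t^{(i)}$ children, with conditional mean $\mu_t^{(i)}=g_t(X_t^{(i)})/\bar g_t$. The $N$ children are placed in uniformly random order and move independently according to $K_{t+1}$. The random order gives the standing assumption of Brown et al. (2021).

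We assume that, for some $\varepsilon\in(0,1]$ and probability measures $h_t$,
$$1/a\le g_t\le a,\qquad K_t(x,\cdot)\ge\varepsilon h_t(\cdot)\quad\text{for all }x,t.\tag{1}$$

**Definition 1.** A resampling scheme is *admissible* if it has the following properties.

- The conditional law of the counts, given the past, depends only on the weights and is symmetric under relabelling.
- It is multinomial, or it is a stochastic rounding, meaning that $\nu^{(i)}\in\{\lfloor\mu^{(i)}\rfloor,\lceil\mu^{(i)}\rceil\}$.
- For every $p\ge2$, uniformly over $N$, sets $S$ and weights with $\mu^{(i)}\le a^2$,
$$\Big\|\sum_{i\in S}(\nu^{(i)}-\mu^{(i)})\Big\|_p\le C_p|S|^{1/2}.\tag{2}$$

Multinomial resampling satisfies (2). So do negatively associated roundings, such as that of Gerber et al. (2019), by Hoeffding's inequality. Appendix A proves (2) for systematic resampling in random order.

Writing $(x)_2=x(x-1)$, we have $\mathbb E(\nu^{(i)})_2=\varphi(\mu^{(i)})+O(1/N)$. Here $\varphi(\mu)=\mu^2$ in the multinomial case, and $\varphi(\mu)=\lfloor\mu\rfloor(2\mu-\lfloor\mu\rfloor-1)$ for roundings. Both functions are continuous, and positive for $\mu>1$.

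We write *w.h.p.* for "with probability tending to one", and *w.o.p.* when the failure probability is $O(N^{-q})$ for every $q$. Polynomially many events of the second kind may be assumed at once. By Markov's inequality they still hold w.o.p. given the past, outside a negligible set of histories which we discard. We write $\mathbb E_t$ for expectation given the generations up to $t$.

Three elementary facts will be used throughout.

**Regeneration.** By (1), each child independently *regenerates* with probability $\varepsilon$, drawing its state from $h_t$. Otherwise it uses a residual kernel. Cut the edge from each regenerated child to its parent, leaving a *stub* on the parent. Let $\mathcal E$ record all states, all uncut edges and all stubs.

Given $\mathcal E$, the regenerated particles of each generation are matched to the stubs of that generation uniformly, and independently across generations. Indeed, permuting their parents changes neither the probability of the assignment nor the law of the states.

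**Concentration.** Let $F$ be a bounded function of a child's parent, regeneration indicator and state, chosen according to the past. Its sum over a generation is w.o.p. within $N^{3/5}\|F\|_\infty$ of its conditional mean. To see this, apply Hoeffding's inequality to the moves. Then write the coefficients of the counts as integrals of indicators and apply (2).

**Families.** A *family* is a set of particles of one generation, together with the descendants reached without regeneration. If its size is $Z_t$, then
$$W_t=\prod_{s<t}\frac{Z_{s+1}}{\mathbb E_sZ_{s+1}}$$
is a nonnegative martingale, taken to be zero after extinction. By (2), conditionally on generations up to $t$,
$$\|W_{t+1}/W_t-1\|_p\le C_pZ_t^{-1/2}.\tag{3}$$
In particular, w.o.p. $W$ changes by a factor $1+o(1)$ over any polylogarithmic period in which $Z_t\ge N^{1/5}$.

## 3 Limit theorems for sequential Monte Carlo genealogies

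The *depth* of a generation is its distance from the terminal one. Sample $n$ distinct terminal particles uniformly, and let $G_s^{(n,N)}$ partition them by their ancestors at depth $s$.

Let $c_N(s)=\sum_i(\nu^{(i)})_2/(N)_2$, computed from the parents at depth $s$. The clock of Brown et al. is
$$\tau_N(t)=\inf\Big\{s\ge1:\sum_{r=1}^sc_N(r)\ge t\Big\}.$$

Under (1), all particles regenerate together with probability $\varepsilon^N$. A time-homogeneous model therefore has a unique *stationary regime*, which is the limit as the horizon tends to infinity.

**Definition 2.** An *exchangeable coalescent* is a right-continuous process $\Pi$ of partitions of $\mathbb N$ that becomes coarser with time and whose law is invariant under finite permutations. It need not be Markovian. Its restriction to $\{1,\dots,n\}$ is $\Pi^{(n)}$.

**Theorem 1.** *Suppose that $(1-\varepsilon)a^2>1$. Fix an admissible scheme and an exchangeable coalescent $\Pi$. There are constants $c_1,c_2>0$ and a model on a countable space, satisfying (1) and depending neither on time nor on $N$, with the following property. In the stationary regime, for every $n$, both*
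$$\big(G^{(n,N)}_{\lfloor c_1Nt\rfloor}\big)_{t>0}\qquad\text{and}\qquad\big(G^{(n,N)}_{\tau_N(c_2t)}\big)_{t>0}$$
*converge to $\Pi^{(n)}$ as $N\to\infty$. Convergence is in finite-dimensional distributions, at times where $\Pi^{(n)}$ is almost surely continuous.*

**Theorem 2.** *Suppose that $(1-\varepsilon)a^2<1$, and fix an admissible scheme. Let the models satisfy (1), possibly depending on time and on $N$. Let the horizons $T_N\le\infty$ satisfy $T_N/N\to\infty$.*

*Every sequence of values of $N$ tending to infinity has a subsequence along which, for every $n$, $(G^{(n,N)}_{\lfloor Nt\rfloor})$ converges in finite-dimensional distributions to $(\mathcal K^{(n)}_{\alpha(t)})$. Here $\mathcal K$ is Kingman's coalescent, and $\alpha$ is an independent continuous nondecreasing process with $\alpha(0)=0$, possibly identically zero.*

*Proof outline.* Section 3.1 defines the model for Theorem 1. Section 3.2 shows that one synchronised family typically occupies a positive fraction of the population and is ancestral to almost all of it. Section 3.3 shows that this family can measure and control its own composition. Section 3.4 uses that control to produce $\Pi$. Theorem 2 is proved separately in Section 3.5.

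### 3.1 The model

Fix constants
$$\frac1{a(1-\varepsilon)}<b_0<b<b_1<b_2<a.$$
For integer *levels* $\ell\ge\ell_0$, put $n_\ell=(a/b_0)^{10\ell}$ and $\beta_\ell=be^{-1/\ell}$. The constant $\ell_0$ is large, so that in particular $\beta_\ell\ge b_0$.

Let $K=\varepsilon h+(1-\varepsilon)\tilde K$. Under $h$, a particle has level $\ell$ with probability $n_\ell^{-A}$, and is otherwise *inert*. The exponent $A\ge4$ is fixed in Lemma 4.

A state stores the history of its line since the last regeneration, and the length of this history is its *age*. Under $\tilde K$, an inert line stays inert and has potential $1/a$. A line of level $\ell$ keeps its level, and is said to *rest* when its potential is $\beta_\ell$. It has potential $a$ for its first $\ell$ generations, its *youth*. It then repeats the following cycle, whose length is deterministic.

1. **Pause.** Rest for $\lceil n_\ell\rceil$ generations.
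2. **Purge.** At the start, each child becomes a *champion* with probability $n_\ell^{-2}$. For $\ell^2$ generations the lines of champions have potential $b_2$, and the others rest.
3. **Calibration.** For $i=\lceil\log_2n_\ell\rceil,\dots,1$ in turn, run a stage of $\ell^2$ generations. At its start, each child without a *nominal size* adopts the nominal size $m=2^i$ with probability $2^{-i}$. Nominal sizes are inherited. Lines that have one have potential $b_1$, and the others have potential $b$.
4. **Work.** For $\lceil n_\ell^3\rceil$ generations, repeat a program determined by $m$, specified in Section 3.4. It either rests or uses potentials in $[b,b_1]$. A line with no program rests. At the end, drop $m$.

One rule overrides the rest. After its youth, a line rests whenever it would otherwise have more than $\ell^4$ non-resting generations among $\ell^7$ consecutive ones. The estimates of Sections 3.1 and 3.2 use only this rule and the range of potentials, so they are uniform over the choice of programs.

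The model does not involve $N$, but the following terms do. A particle is a *ruler* if its level satisfies $n_\ell\ge N$, and a *commoner* otherwise, including when it is inert. A *colony* is the family of one regenerated ruler. Let $Y_t$ be the fraction of rulers, and let $\beta$ be the smallest $\beta_\ell$ among ruling levels. Put $\Lambda=\lceil(\log N)^4\rceil$.

Let $x_0,x_1,\dots$ start from $h$ and follow $\tilde K$. For a commoner of level $\ell$, a resting generation has $g/\beta\le e^{-1/(2\ell^2)}$. The pause and the overriding rule therefore give, when $\ell_0$ is large,
$$\prod_{i<j}\frac{g(x_i)}\beta\le2n_\ell^{1/10}e^{-j/(4\ell^2)}.\tag{4}$$
Over any interval of ages within $[0,\Lambda]$, the product for a commoner is at most $N^{1/5}$. Indeed, if $n_\ell\ge\Lambda$ then only the youth increases it. Otherwise $\ell=O(\log\log N)$, and the product is at most $e^{C\ell^4}=N^{o(1)}$.

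Define
$$w_N(j)=\mathbb E\Big[\prod_{i<j}\frac{g(x_i)}\beta;\ x_0\text{ is a commoner}\Big],\qquad w(j)=\mathbb E\prod_{i<j}\frac{g(x_i)}b.$$
Then $w_N(j)\to w(j)$, and both are at most
$$\bar w(j)=(ab_0)^{-j}+2\sum_{\ell\ge\ell_0}n_\ell^{-1/2}e^{-j/(4\ell^2)}.$$
Since $(1-\varepsilon)ab_0>1$, we can choose $\ell_0$ so that
$$3y_*:=1-\varepsilon\sum_{j\ge0}\bar w(j)>0.$$
This is where the hypothesis of Theorem 1 is used.

Define $v_t>0$, up to a constant factor, by $v_{t+1}/v_t=\bar g_t/((1-\varepsilon)\beta)$, and put $U_t=Y_tv_t$. Let $f_t(j)$ be the fraction of particles that are commoners of age $j$. We claim that, w.o.p.,
$$|f_t(j)v_t-\varepsilon w_N(j)v_{t-j}|\le N^{-1/5}\sum_{s=t-j}^tv_s\quad(j\le\Lambda),\qquad f_t(\Lambda)v_t\le N^{-2}v_{t-\Lambda}.\tag{5}$$

To prove this, put $H_r(x)=\mathbb E_x\prod_{i<r}(g(x_i)/\beta)$. Consider $v_sN^{-1}\sum H_{t-s}(X_s^{(i)})$, summed over the family of commoners that regenerated at time $t-j$. This is a martingale in $s$, with initial conditional mean $\varepsilon w_N(j)v_{t-j}$ and final value $f_t(j)v_t$. Since $H\le N^{1/5}$ here, concentration gives the first bound. The second is Markov's inequality, because (4) gives $w_N(\Lambda)\le Ce^{-c(\log N)^2}$.

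The same argument gives the first bound with a bounded function of the final state inserted in $f_t(j)$ and $w_N(j)$.

Let $j_t$ be the greatest age of a commoner, or zero if there is none. If $j_t\le\Lambda$, summing (5) gives
$$v_t\le U_t+(1-2y_*)\max_{0\le j\le j_t}v_{t-j}.\tag{6}$$

### 3.2 Emergence of a single colony

We say that the rulers *reign* at time $t$ if $j_t<\Lambda$ and
$$y_*(1-N^{-1/4})^jv_{t-j}\le U_t\qquad(0\le j\le j_t).\tag{7}$$
The case $j=0$ says that $Y_t\ge y_*$.

**Lemma 1.** *A reign continues w.o.p. for any polynomial number of generations.*

*Proof.* Rulers have potential at least $\beta$, so concentration gives $U_{t+1}\ge(1-N^{-1/4})U_t$. Since $j_{t+1}\le j_t+1$, this proves (7) at time $t+1$ for $j\ge1$.

Now apply (6) at time $t+1$. If the maximum is attained at $j=0$, then $v_{t+1}\le U_{t+1}/(2y_*)$. Otherwise
$$v_{t+1}\le U_{t+1}+(1-2y_*)(1+o(1))U_{t+1}/y_*\le U_{t+1}/y_*.$$
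Finally, if $j_{t+1}=\Lambda$, then (7) and (5) give $f_{t+1}(\Lambda)<1/N$, a contradiction. ∎

Put $\ell_1=\lceil12\log N/\log(a/b_2)\rceil$, which is a ruling level.

**Lemma 2.** *Suppose that a particle regenerates into level $\ell_1$ while no other ruler is in its youth. Whatever the rest of the configuration, with probability at least $1/(4N)$ its colony reigns alone within $\ell_1$ generations.*

*Proof.* Call the time of birth $0$. We stop if another ruler regenerates within $\ell_1$ generations, which has probability $o(N^{-2})$. In this proof, define $v$ with $b_2$ in place of $\beta$, and with $v_0=1$.

Let $Z_t$ be the size of the new colony, $U_t=Z_tv_t/N$ and $\lambda=a/b_2$. The martingale of the colony is $W_t=\lambda^{-t}Z_tv_t$.

Let $o_t$ be the fraction occupied by the family of all the other particles of generation $0$. Their potentials exceed $b_2$ only during the youth of a commoner, so products of $g/b_2$ along their lines are at most $N^{1/10}$. Apply the argument for (5) to this family and to later regenerations. W.o.p. this gives
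$$\max_{s\le t}v_s\le\frac{\max_{s\le t}U_s+N^{1/10}}{2y_*}\qquad(t\le\ell_1).\tag{8}$$
By concentration and (8),
$$|W_{t+1}-W_t|\le CN^{3/5}\lambda^{-t}v_t\le CN^{3/5}\Big(N^{-1}\max_{s\le t}W_s+N^{1/10}\Big).$$
Hence $\max_{t\le\ell_1}W_t\le N$ w.o.p. This maximum is also surely bounded by a power of $N$.

Let $\sigma$ be the first time at which $U_t\ge N^{10}$. If $\sigma>\ell_1$, then $W_{\ell_1}\le1/N$. Optional stopping gives $1\le N\,\mathbb P(\sigma\le\ell_1)+o(1)$.

Weight each member of the old family by $\lambda$ raised to the remaining length of its youth. This bounds $o_tv_t$ by a supermartingale started below $N^{1/10}$. So $o_tv_t\le N^3$ for all $t$, except with probability $o(N^{-2})$. As $v_\sigma\ge N^{10}$, the old family is then extinct at time $\sigma$.

By (8), $y_*v_s\le U_\sigma$ for all $s\le\sigma$. Returning from $b_2$ to $\beta$ multiplies $v_s$ and $U_s$ by the increasing factor $(b_2/\beta)^s$, so (7) holds at $\sigma$. ∎

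**Lemma 3.** *During a reign, mark a bounded positive number of rulers, and let marks be inherited. Suppose that the marked rulers have a common potential, at least $\lambda$ times that of every unmarked ruler, where $\lambda>1$ is fixed. There is $p>0$, independent of the number marked, such that the following hold for large $N$.*

*(a) If this lasts for a time of order $(\log N)^2$, then w.h.p. one group dies out. With probability at least $p$ it is the unmarked group.*

*(b) Suppose the ratio of potentials is exactly $\lambda$ for $L$ generations, where $\lambda^L\asymp N$. Then the marked group survives with probability at least $p$. The ratio of marked to unmarked rulers is bounded in probability throughout. On survival, its final value is bounded away from zero in probability.*

*Proof.* W.h.p. no ruler regenerates in this period. Let $Z,Z'$ be the sizes of the marked and unmarked groups, $W,W'$ their martingales, and $\rho=Z/Z'$. Then
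$$\frac{\rho_t}{\rho_s}\ge\lambda^{t-s}\,\frac{W_t}{W_s}\,\frac{W'_s}{W'_t},\tag{9}$$
with equality in case (b). Let $\sigma$ be the first time at which $\rho\ge\log N$. Up to $\sigma$ we have $W'=1+o(1)$ by (3). Since $Z+Z'\ge y_*N$,
$$Z_t\ge c\min\{\lambda^{t-s}Z_sW_t/W_s,\ N\}\qquad(s\le t\le\sigma).\tag{10}$$

Fix a large $H$. When $Z_s\ge1$, the ratio $W_{s+r}/W_s$ has conditional second moment at most $C^r$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $C^{-r}/4$. For $r=r(H)$ large, (10) then gives $Z_{s+r}\ge H$. Repeating this shows that the time at which $Z$ first enters $\{0\}\cup[H,\infty)$ is tight.

Suppose now that $Z_s\ge H$. As long as $W_t\ge W_s/2$, (10) bounds $\sum_tZ_t^{-1/3}$ by $CH^{-1/3}+o(1)$. By (3), the event $|W_{t+1}/W_t-1|>Z_t^{-1/3}$ has conditional probability at most $CZ_t^{-1/3}$. By induction, $W_t\ge W_s/2$ up to $\sigma$, except with probability $CH^{-1/3}+o(1)$.

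Thus either the marked group dies, or $W$ is bounded away from zero in probability up to $\sigma$. The second alternative has probability at least some $p>0$. Also $\sup W$ is tight, by the maximal inequality. Equality in (9) now proves (b).

In case (a), the second alternative gives $\sigma=O(\log N)$. W.h.p. $W'_t\le(\log N)^{1/2}W'_\sigma$ for all later $t$. By induction using (9) and (3), $\rho_t\ge1$ and $W_t=(1+o(1))W_\sigma$ from then on. Hence $\rho$ exceeds $N$ within $O(\log N)$ further generations, which forces $Z'=0$. ∎

Choose $B>1$, independent of $A$, such that $n_{2\ell_1}\le N^B$ for large $N$.

**Lemma 4.** *Let $A=6B+3$. In the stationary regime, w.h.p. a single colony, with $N\le n_\ell\le N^B$, reigns throughout generations $0,\dots,\lfloor N^{6B}\rfloor$.*

*Proof.* Consider the $T=\lceil N^3n_{\ell_1}^A\rceil$ generations before a given time. The probability that the youth of some level above $2\ell_1$ meets this interval is at most
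$$N\sum_{\ell>2\ell_1}n_\ell^{-A}(T+\ell)=o(1).$$
Divide the interval into blocks of $3\ell_1+1$ generations. In each block, with conditional probability at least $cn_{\ell_1}^{-A}$, no ruler regenerates for $2\ell_1$ generations and then exactly one does, at level $\ell_1$.

By Lemma 2, w.h.p. one of these attempts succeeds. By Lemma 1, the rulers then reign at the given time, and all have levels at most $2\ell_1$.

Apply this at time $-\lfloor N^{6B}\rfloor$. By the choice of $A$, w.h.p. no ruler regenerates between then and time $N^{6B}$. There are at most $N$ colonies initially, and no new ones appear.

While at least two remain, pick one. Consider its first purge lying at least $(2\ell_1)^2$ generations ahead, which occurs within $3N^{3B}$ generations. W.h.p. no ruling champion is created in the $(2\ell_1)^2$ generations before this purge.

Either the chosen colony is extinct by then, or with probability at least $cN^{-2B}$ it creates exactly one champion and no other colony does. In that case w.h.p. no further ruling champion appears during the purge. By Lemma 3(a), all other colonies then die with probability at least $p/2$.

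So the number of colonies decreases with probability at least $cN^{-2B}$ in every $4N^{3B}$ generations. W.h.p. it has reached one by time $0$. ∎

From now on, a single colony reigns. Put
$$y_0=1-\varepsilon\sum_{j\ge0}w(j),\qquad N_e=\frac{y_0N}{(1-\varepsilon)^2\,\varphi(1/(1-\varepsilon))}.$$

**Lemma 5.** *There is a constant $\kappa>0$ with the following property. Suppose that the colony rests in generations $t-r,\dots,t$. Then w.o.p.*
$$Y_t\approx y_0,\qquad\bar g_t\approx(1-\varepsilon)b,\qquad N^{-1}\sum_i\varphi(\mu_t^{(i)})\approx\kappa,$$
*with errors that vanish as $N\to\infty$ and then $r\to\infty$. In the same limit, $n$ particles sampled at time $t$ have distinct ruling ancestors at time $t-r$ with probability tending to one.*

*Proof.* During a rest $U_{s+1}/U_s=1+o(1)$, because $\beta_\ell/\beta\to1$. Thus $v_{s-j}/v_s=(1+o(1))Y_s/Y_{s-j}$ for fixed $j$. By (5) and (7), commoners older than $J$ form a fraction at most $C\sum_{j>J}\bar w(j)+o(1)$. Therefore, once the rest has lasted $J$ generations,
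$$\frac1{Y_s}=1+\varepsilon\sum_{j=0}^J\frac{w(j)}{Y_{s-j}}+O\Big(\sum_{j>J}\bar w(j)\Big)+o(1).$$
The coefficients sum to less than one, and $1/Y_s\le1/y_*$. Iterating gives $1/Y_t\approx1/y_0$.

It follows that $v_{t+1}/v_t\approx1$, which is the second assertion. The third follows by inserting the function $\varphi(g/((1-\varepsilon)b))$ in (5). The rulers alone contribute $y_0\varphi(1/(1-\varepsilon))>0$ to $\kappa$.

For the last assertion, a sampled particle is either a ruler or a commoner of tight age. When its lineage meets a regeneration, it passes to a uniformly chosen stub. By concentration, rulers own a fraction at least $c$ of the stubs, and commoners older than $J$ own a fraction at most $C\sum_{j>J}\bar w(j)+o(1)$. The lineage therefore reaches the colony in a tight number of generations, and stays there.

Finally, w.o.p. nobody has more than $N^{1/(2r)}$ children. So nobody has more than $N^{1/2}$ descendants after $r$ generations, and the ancestors are distinct w.h.p. ∎

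The *share* of a set of rulers is its size divided by the number of rulers.

**Lemma 6.** *Suppose that the colony rests for $L=O(N)$ generations, and let $x_t$ be the share of a family within it. For fixed $\eta>0$,*
$$\mathbb P(|x_L-x_0|>\eta)\le\frac{CL^2}{N^2\eta^4}+o(1),\qquad\mathbb E[x_L(1-x_L)]=x_0(1-x_0)e^{-L/N_e}+o(1).$$

*Proof.* Let $\xi_i$ count the unregenerated children of ruler $i$. All rulers have equal weights. Hence, given the past and the unordered values $\xi_i$, these values are allotted to the rulers uniformly.

The new size of the family is thus the sum of a sample without replacement, with conditional mean $x_t\sum\xi_i$. Its fourth central moment is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4), and so at most $CN\sum\xi_i^4$.

Set increments to zero once the colony is smaller than $y_*N$. The increments of $x_t$ are then martingale differences with fourth moments $O(N^{-2})$. Burkholder's and Markov's inequalities give the first claim.

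Let $D_t$ be the probability that exactly one of two distinct, uniformly chosen rulers lies in the family. Then $D_t=2x_t(1-x_t)+O(1/N)$. The same symmetry gives
$$\mathbb E_tD_{t+1}=D_t\Big(1-\mathbb E_t\frac{\sum_i(\xi_i)_2}{(\sum_i\xi_i)_2}\Big).$$
The expectation on the right is always $O(1/N)$. By Lemma 5 it equals $(1+o(1))/N_e$ outside an initial period of length $o(N)$. ∎

### 3.3 Programs

Suppose that all rulers have the same nominal size $m$, with $m/N$ in a fixed compact subset of $(0,\infty)$. Each carries an inherited *label* from a finite set, and an inherited binary word, its *record*.

A *program* is a finite decision tree of instructions, in which each line chooses its next instruction from its own record. With $\lambda=b_1/b$, the instructions are as follows.

- **Rest** for a prescribed time.
- **Move.** Rest for one generation, each child drawing its label from a fixed stochastic matrix. Part of a label may also be appended to the record.
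- **Scale by $s$**, where $s$ is a positive function of the label and $\max s/\min s\le m^2$. For $L=\lceil2\log m/\log\lambda\rceil$ generations, label $i$ has potential $b(s_i/\min s)^{1/L}$.
- **Seed $S$ at rate $u$.** In one generation, mark each child with label in $S$ with probability $u/m$. For the next $\lceil\log m/\log\lambda\rceil$ generations, marked lines have potential $b_1$ and unmarked lines have potential $b$. Marks count as part of the label.

**Lemma 7.** *Suppose that every occupied label has share $x_i\ge N^{-3/4}$, and put $\hat x_i=x_is_i/\sum_jx_js_j$. After scaling by $s$, w.h.p. each label with $\hat x_i\ge N^{-3/4}$ has share $(1+o(1))\hat x_i$, and each label with $\hat x_i\le N^{-5/4}$ is empty.*

*Proof.* Define $\hat x_i(t)$ in the same way, with $s^{t/L}$ in place of $s$. In terms of the martingales $W^i$ of the labels, the share of $i$ at time $t$ is exactly
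$$\frac{\hat x_i(t)W^i_t}{\sum_j\hat x_j(t)W_t^j}.$$
W.h.p. every $W^i$ stays below $\log N$. Since $\log\hat x_i(t)$ is concave, the times with $\hat x_i(t)\ge N^{-3/4}$ form an initial interval.

We show by induction that $W^i=1+o(1)$ on this interval, for all $i$ simultaneously. While this holds, the denominator is $1+o(1)$, so label $i$ has at least $y_*N^{1/4}/2$ members on its interval. Then (3) continues the induction.

A label with $\hat x_i\le N^{-5/4}$ ends with at most $2N^{-1/4}\log N<1$ members. ∎

A configuration is *$c$-regular* if all rulers have the same record and every occupied label has share at least $c$.

An operation is *implementable* if, for all $c,\delta>0$, there are $c'>0$ and a program lasting $O(\log N)$ generations with the following property. For large $N$, from any $c$-regular configuration, with probability at least $1-\delta$ the program performs the operation and ends $c'$-regular. Errors of $\delta$ are allowed in shares and in total variation. The program may depend on $N$ only through $m$.

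Implementable operations can be composed, by choosing their parameters in order. Moves are implementable by concentration.

**Lemma 8.** *The following operations are implementable.*

1. ***Test.** Append to every record whether some label in a given set $S$ is occupied, preserving shares.*
2. ***Sample.** Append to every record one common label, drawn according to the shares, preserving shares.*
3. ***Collapse.** Make all rulers with a given occupied label descend from one particle born during the operation, keeping the same labels occupied.*
4. ***Balance.** Give the occupied labels prescribed positive shares.*

*None of these operations changes the original label along any line.*

*Proof.* *Test.* Each child draws a fair bit, which is its guess at the answer. Scale as follows:

- by $m^{2/3}$, the particles that guess $1$ and have label in $S$;
- by $1$, the other particles that guess $1$;
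- by $m^{-2/3}$, all particles that guess $0$.

If $S$ is occupied, the predicted shares have orders $1$, $N^{-2/3}$ and $N^{-4/3}$ respectively. By Lemma 7, exactly the guesses $0$ disappear. If $S$ is empty, the predicted shares have orders $1$ and $N^{-2/3}$, and nothing disappears.

Now scale by the reciprocal factors, and then scale the guesses $1$ by $m^{-2}$. The last step removes the guesses $1$ if guesses $0$ remain, and otherwise has no effect on shares. W.h.p. only correct guesses survive, and the original shares have changed by factors $1+o(1)$. Append the guess to the record.

*Election.* The next two operations use a common subroutine. Seed an occupied set $S$ at rate $u$, and test for marks. Repeat until marks are found, at most $\lceil u^{-3/2}\rceil$ times.

One attempt marks exactly one child with probability at least $c''u$, and two or more with probability at most $Cu^2$. After a single mark, Lemma 3(b) shows that the marked family survives with probability at least $p$, and that the configuration is regular enough to be tested. The unmarked labels stay macroscopic, so by (3) their proportions are preserved. In particular, failed attempts preserve the shares.

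As $u\to0$, the probabilities of never succeeding and of ever marking two children both vanish. The founder is uniform among the children with label in $S$. Its survival is independent of its label, because the potentials ignore labels. Its label is therefore distributed, up to the permitted error, according to the shares within $S$.

*Sample.* Elect among all labels, and read the founder's label by tests. Then remove the marked family by scaling it by $m^{-2}$.

*Collapse.* Elect within the given label, scale its unmarked members by $m^{-2}$, and erase the marks.

*Balance.* Estimate the shares by a large fixed number of samples. Scale each label by its target share divided by its estimated share. ∎

### 3.4 Proof of Theorem 1

Write $\pi\preceq\pi'$ when $\pi$ is finer than $\pi'$.

**Lemma 9.** *For each integer $k\ge2$ there is a program, called an epoch, which lasts $D_km$ generations and rests in all but $O(\log m)$ of them. It has the following property for large $N$, whenever $1/k\le m/N\le k$. If the terminal time is chosen uniformly in the epoch, the genealogy can be coupled to $\Pi$ so that, with probability at least $1-1/k$,*
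$$\Pi^{(k)}_{t-1/k}\preceq G^{(k,N)}_{\lfloor N_et\rfloor}\preceq\Pi^{(k)}_{t+1/k}\qquad(1/k\le t\le k).\tag{11}$$

*Proof.* Choose $\delta$ very small in terms of $k$, and an integer $M\ge k^2/\delta$. Put $\Delta=1/(10k)$ and $J=(k+1)/\Delta$. The epoch begins by resetting all labels and records, so it starts regular whatever happened in earlier epochs. It then has three parts.

*Measuring time.* Give each line a fair bit, and rest for $m$ generations. Let each child replace its bit, with probability $1/2$, by a fresh fair bit. The configuration is now regular. Sample twice. By Lemma 6, up to an arbitrarily small error, the two samples differ with probability
$$\tfrac38+\tfrac18e^{-m/N_e}.$$
The ratio $m/N_e$ lies in a compact subset of $(0,\infty)$ determined by $k$, $\varepsilon$ and $y_*$. A fixed number of such trials therefore puts in the record an estimate $\hat N$ of $N_e$. With probability at least $1-\delta$, its relative error is at most $\delta$.

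*Choosing a tree.* Let each child draw a label with the law of $(\Pi^{(M)}_{j\Delta})_{j=1}^J$, and sample once. The record now contains partitions $\pi_1\preceq\dots\preceq\pi_J$, whose joint law is within $O(\delta)$ of that law. Let $\pi_0$ be the partition into singletons.

*Growing the tree.* Move to uniformly chosen labels $(j,I)$, where $0\le j\le J$ and $I$ is a block of $\pi_j$. The target share of each label $(0,\{i\})$ is $(1-\delta)/M$. The remaining mass $\delta$ is divided equally among the other labels.

Until the epoch ends, repeat the following *round*, of length $L=\lfloor\Delta\hat N\rfloor$.

1. Collapse every label.
2. For $j\ge1$, move $(j,I)$ to $(j-1,I')$, where $I'$ is a uniform block of $\pi_{j-1}$ contained in $I$. Move $(0,I)$ to $(J,I')$, where $I'$ is a uniform block of $\pi_J$.
3. Divide the remaining time into $q$ nearly equal parts. In each part, balance to the targets and then rest.

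Choose $D_k$ so large that the first two parts and the first $J+1$ rounds occupy a fraction at most $\delta$ of the epoch. The number of rounds is then bounded in terms of $k$.

Choose $\eta$ below $\delta$ times the smallest possible target. By Lemma 6, the probability that some share moves by more than $\eta$ over one of the rests is at most $C_kq\cdot q^{-2}+o(1)$. Choose $q$ to make this less than $\delta$. Finally, choose the accuracies of the finitely many operations so that their total failure probability is below $\delta$ and their errors in shares are below $\eta$.

Suppose that all of this succeeds, and that the terminal time lies $d$ generations into a round later than the first $J+1$. Consider two lines with final labels $(0,\{i\})$ and $(0,\{i'\})$. At depth $d+(j-1)L$, a round is about to begin. Their labels there are $(j,I)$ and $(j,I')$, where $I$ and $I'$ are the blocks of $\pi_j$ containing $i$ and $i'$.

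If $I\ne I'$, the two ancestors are distinct. If $I=I'$, both lines pass through the founder elected when that label is collapsed, so the ancestors coincide. The genealogy at this depth is therefore exactly the restriction of $\pi_j$, for $1\le j\le J$.

It remains to identify the labels of the sample. For fixed $r$, the terminal time is w.h.p. at least $r$ generations into a rest. By Lemma 5, for large $r$, the sampled particles have distinct ruling ancestors at depth $r$, except with probability $\delta$. By symmetry, these ancestors are a uniform sample of the rulers there, given the history up to that time.

By Lemma 6, the shares there are within $2\eta$ of their targets, except with probability $\delta$. Up to an error $O(k\delta)$ in total variation, the labels are thus $k$ distinct uniform labels $(0,\{i\})$, independent of the partitions.

By exchangeability, the restricted partitions have the law of $(\Pi^{(k)}_{j\Delta})_{j=1}^J$, up to an error $O(k\delta)$. The depth $d+(j-1)L$ differs from $j\Delta N_e$ by at most $(\Delta+O(k\delta))N_e$. Both processes are monotone, so (11) follows. ∎

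*Proof of Theorem 1.* Let Lemma 9 hold for $N\ge N_k$. This threshold does not depend on the programs run by commoners, by the uniformity noted in Section 3.1.

Choose $k(m)\to\infty$ so slowly that, with $k=k(m)$, we have $m\ge kN_k$ and $D_k\le\log m$, and an epoch has at most $(\log m)^2$ non-resting generations. A line with nominal size $m$ fills its work period with consecutive epochs of accuracy $k(m)$. This completes the definition of the model. For a ruling colony with $\ell\asymp\log N$ and $m\asymp N$, the overriding rule is never invoked.

By stationarity, we may take the terminal time uniform on $\{0,\dots,\lfloor N^{6B}\rfloor\}$ and independent of the system. By Lemma 4, w.h.p. one colony reigns throughout. Its cycle has length at most $2N^{3B}$, and work takes a fraction $1-o(1)$ of it. So w.h.p. the terminal time lies in the work period of a cycle that began after time $0$.

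Consider the calibration in that cycle, and fix a large $H$. The probability that anybody adopts a nominal size above $HN$ is at most $2/H$. In each stage with $N/H\le2^i\le HN$, the number of adopters is tight. By Lemma 3(a), w.h.p. they either die out or replace the whole colony within the stage.

If $2^i\le N$, replacement has probability bounded below independently of $H$. Letting $H\to\infty$, we conclude that w.h.p. all rulers acquire the same $m$, and that $m/N$ is tight in $(0,\infty)$.

Epochs have length at most $m\log m$, whereas work lasts at least $N^3$ generations. The terminal time is therefore asymptotically uniform within its epoch. Lemma 9 applies with $k=k(m)\to\infty$ in probability. This gives the first convergence, with $c_1=N_e/N$.

For each fixed $r$, w.h.p. the colony has rested for $r$ generations at the terminal time. By Lemma 5, the bounded variable $N^{-1}\sum_i\varphi(\mu_t^{(i)})$ tends to $\kappa$ in $L^1$. By stationarity this holds at every time.

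The variables $c_N(s)$, centred by their conditional means, are martingale differences in forward time, with variances $O(N^{-2})$. Hence $\sum_{s\le Nt}c_N(s)\to\kappa t$ and $\tau_N(t)/N\to t/\kappa$ in probability. Since (11) is uniform in $t$, the second convergence holds with $c_2=\kappa c_1$. ∎

### 3.5 Proof of Theorem 2

Put $\theta=(1-\varepsilon)a^2<1$. Fix $n$, and consider depths up to $DN$ for a fixed $D$.

**Clusters.** Cutting at regenerations splits the population into *clusters*. Each has a *root*, which is a regenerated or initial particle. The depth of a stub is that of the child it replaces. Attach an extra stub of depth $-1$ to every terminal particle.

Let $R_s$ be the number of stubs of depth $s$. We work on the $\mathcal E$-measurable event that $R_s\ge\varepsilon N/2$ at all depths considered, which holds w.o.p.

Let $Z_j$ be the number of members of a cluster $j$ generations after its root. The conditional mean of $Z_{j+1}$ is at most $\theta Z_j$, so $\mathbb P(Z_j>0)\le\theta^j$. By (2), its conditional $L^p$ norm is at most
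$$\theta Z_j+C_pZ_j^{1/2}\le\tfrac{1+\theta}2Z_j+C_p'.$$
Thus all moments of $Z_j$ are bounded uniformly in $j$. By Hölder's inequality they decay geometrically.

Let $d(\mathcal C)$ be the number of stubs of a cluster $\mathcal C$. Let its *height* be the largest difference in depth between its root and one of its stubs. There are at most $N$ roots at each depth. By Minkowski's inequality, there is $\rho<1$ such that
$$\Big\|\sum d(\mathcal C)^3\Big\|_2\le CN\rho^j,\tag{12}$$
where the sum is over clusters of height at least $j$ that have a stub at a given depth.

**Lineages.** Reveal the matchings in order of depth, beginning with the choice of the sample at depth $-1$. A lineage at a root of depth $s$ chooses a stub of depth $s$, and jumps to the root of that stub's cluster. Distinct lineages choose distinct stubs. Lineages at the same root have merged, and make one choice between them.

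Let $G'_s$ partition the sample by the roots occupied after step $s$. Let $\mathcal G_s$ be generated by $\mathcal E$ and the choices up to that step. By (12), w.h.p. all relevant heights are at most $H=\lceil(\log N)^2\rceil$, and then $G'_{s-H}\preceq G_s^{(n,N)}\preceq G'_s$.

Given $\mathcal E$, any $r$ prescribed choices are all made with probability at most $(C/N)^r$. Call two choices a *coincidence* if different lineages make them in the same cluster. Its depth is the larger of their two depths.

A merger at step $s$ requires a coincidence of depth $s$, which has probability $O(1/N)$ by (12). It therefore suffices to prove the theorem for $G'$.

Two distinct coincidences use either four choices, or three choices in one cluster. By (12), the expected number of such pairs with depths in a window of fixed length $L$ is
$$O_L(N^{-4}N^2+N^{-3}N)=O_L(N^{-2}).\tag{13}$$

**Forgetting.** Given $\mathcal E$, the depths of the roots visited by a single lineage form an increasing Markov chain. Let $u_r$ be the probability that the lineage of a uniform terminal particle visits depth $r$, with $u_{-1}=1$. Let $u_r^i$ be the same probability for a chain started from the position of lineage $i$ after step $s-L$. We claim that
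$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_{L\le s\le DN}\mathbb E\max_{s-L/2<r\le s}|u_r^i-u_r|=0.\tag{14}$$

Let $B_r(j)$ be the sum of $1/R_{\operatorname{depth}(e)}$ over stubs $e$ of depth at most $r$ whose root is deeper than $r+j$. It bounds the probability of jumping over $(r,r+j]$. By (12), $\mathbb EB_r(j)\le C\rho^j$.

By concentration, w.o.p. a fraction at least $c$ of the stubs at each depth belong directly to roots. The chain therefore makes a unit step with probability at least $c$.

Fix $j$, and call $r$ *good* if $B_r(j)\le1/2$. A chain started at depth at most a good $r$ visits $r+j$ with probability at least $c^j/2$.

Place $\lfloor\sqrt L/4\rfloor$ checkpoints after $s-L$, spaced $\lceil\sqrt L\rceil$ apart. By Markov's inequality, at least half are good, except with probability $C\rho^j$. Run two independent chains, and at each checkpoint $r$ ask whether both visit $r+j$. The averaged probability that either has already passed some checkpoint when that attempt begins is at most $C\sqrt L\rho^{\sqrt L-j}$.

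The chains therefore meet by depth $s-L/2$, except with probability at most
$$C\rho^j+C\sqrt L\rho^{\sqrt L-j}+(1-c^{2j}/4)^{\lfloor\sqrt L/4\rfloor/2}+o(1).$$
Couple them after they meet. Letting $L\to\infty$ and then $j\to\infty$ proves (14).

**Merger rates.** Let $P_s$ be the set of ordered pairs of distinct stubs in a common cluster whose larger depth is $s$. Writing $r,r'$ for their depths, define the $\mathcal E$-measurable variable
$$\gamma_s=\sum_{P_s}\frac{u_ru_{r'}}{R_rR_{r'}}.$$
By (12), $\|\gamma_s\|_2\le C/N$.

Take lineages $i,i'$ that are distinct after step $s-L$. Let $I_{ii'}$ be the event that:

- exactly one coincidence has depth in $(s-L,s]$;
- its depth is $s$;
- it is made by $i$ and $i'$, at distinct stubs deeper than $s-L/2$.

On $I_{ii'}$, the only change of $G'$ in the window is the merger of $i$ and $i'$ at step $s$. By (12) and (13), the probability that $G'$ changes at step $s$ outside these events is at most $C\rho^{L/2}/N+O_L(N^{-2})$.

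Compare with the system in which, after step $s-L$, lineages choose stubs independently and never merge. Bound (13) holds for it too. Each path in $I_{ii'}$ has the same probability in the two systems, up to a factor $1+O_L(1/N)$.

Up to an error of mean $O_L(N^{-2})$, the probability $\mathbb P(I_{ii'}\mid\mathcal G_{s-L})$ therefore equals
$$\sum\frac{u_r^iu_{r'}^{i'}}{R_rR_{r'}},$$
summed over pairs in $P_s$ with both depths above $s-L/2$. By (12), (14) and the Cauchy–Schwarz inequality,
$$\mathbb E\big|\mathbb P(I_{ii'}\mid\mathcal G_{s-L})-\gamma_s\big|\le\frac{\delta_L+o(1)}N,\qquad\text{where }\delta_L\to0.\tag{15}$$

**Conclusion.** Let $Q$ be the generator of $\mathcal K^{(n)}$, let $f$ be a function on partitions, and let $S_0<S\le DN$. Put
$$f_s=\exp\{(\gamma_{s+1}+\dots+\gamma_S)Q\}f.$$
Then
$$f_s(G'_s)-f_{s-1}(G'_{s-1})=f_s(G'_s)-f_s(G'_{s-1})-\gamma_sQf_s(G'_{s-1})+O(\gamma_s^2).$$
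In the generator term, replacing $G'_{s-1}$ by $G'_{s-L}$ costs $O_L(N^{-3/2})$ in mean. By (15), the conditional expectation of the increment given $\mathcal G_{s-L}$ then has $L^1$ norm at most $(\delta_L'+o(1))/N$, where $\delta'_L\to0$.

Sum over $S_0<s\le S$. The first $L$ terms contribute $O(L/N)$. Letting $N\to\infty$ and then $L\to\infty$ gives
$$\mathbb E[f(G'_S)\mid\mathcal G_{S_0}]-f_{S_0}(G'_{S_0})\to0\quad\text{in }L^1.$$

Let $\alpha_N$ interpolate $t\mapsto\sum_{1\le s\le Nt}\gamma_s$ linearly. The partition $G'_0$ consists of singletons w.h.p. By induction over the observation times, the finite-dimensional distributions given $\mathcal E$ approach those of $\mathcal K^{(n)}_{\alpha_N(\cdot)}$.

Finally, $\|\alpha_N(t)-\alpha_N(t')\|_2\le C|t-t'|$. By Kolmogorov's criterion, $(\alpha_N)$ is tight in $C[0,D]$ for every $D$. It does not depend on $n$, so any subsequence along which it converges has the required property. ∎

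## 4 Illustrative applications

### 4.1 Resampling with stochastic roundings

**Corollary 1.** *Fix $a>1$, an admissible stochastic rounding and an exchangeable coalescent $\Pi$. There is a fixed model with potentials in $[1/a,a]$ whose stationary regime satisfies, for large $N$, the hypotheses of both Theorem 1 and Corollary 1 of Brown et al. (2021). For some $c>0$, its genealogy $(G^{(n,N)}_{\tau_N(ct)})$ converges to $\Pi^{(n)}$ in the sense of our Theorem 1.*

*Proof.* Choose $\varepsilon>0$ with $(1-\varepsilon)a^2>1$, and apply Theorem 1. The standing assumption holds by construction.

For large $N$, the sequence $c_N(s)$ is stationary and ergodic with positive mean, so $\tau_N(t)<\infty$ almost surely. Since $\nu\le a^2+1$, we have $\nu(\nu-1)(\nu-2)\le(a^2-1)(\nu)_2$. Their moment condition therefore holds with $b_N=(a^2-1)/(N-2)$. ∎

For example, the limit may be the Bolthausen–Sznitman coalescent, or a star in which all lines merge at one deterministic time. No change of clock turns such trees into binary ones. Theorem 2 restores binary mergers once the kernels satisfy (1) with $\varepsilon>1-a^{-2}$, and Theorem 1 shows that this constant cannot be lowered.

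### 4.2 Multinomial resampling

**Corollary 2.** *If $(1-\varepsilon)a^2>1$, there is a fixed model satisfying (1) with the following property. Under multinomial resampling in the stationary regime, the coalescence time of two sampled particles, divided by $N$, tends to infinity in probability.*

*Proof.* Apply Theorem 1 to the coalescent with no mergers. ∎

**Remark.** Under multinomial resampling, two uniformly chosen particles of any generation share a parent with conditional probability at least $1/N$. Corollary 2 shows that this bound need not transfer to ancestral lineages, even up to a constant factor.

## Appendix A: Admissibility of systematic resampling

**Proposition 1.** *Systematic resampling in uniformly random order satisfies (2).*

*Proof.* Let $\prec$ be the random order and let $U$ be uniform on $[0,1]$. With $y_i=U+\sum_{j\prec i}\mu^{(j)}$, the counts are $\nu^{(i)}=\lfloor y_i+\mu^{(i)}\rfloor-\lfloor y_i\rfloor$.

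As a function of $U$, the sum in (2) has mean zero. For $k\ne0$, its $k$th Fourier coefficient has modulus $|F|/(2\pi|k|)$, where
$$F=\sum_{i\in S}(z_i-1)\prod_{j\prec i}z_j,\qquad z_j=e^{2\pi\mathrm ik\mu^{(j)}}.$$
By the Hausdorff–Young and Minkowski inequalities, it suffices to prove $\|F\|_p\le C_p|S|^{1/2}$ for arbitrary complex numbers $z_j$ of modulus one.

For a set $R$ of indices, put $V_R=\sum_{j\in R}|z_j-1|^2$. Generating the order from independent uniform times shows that the mean of $F$ for a random order of $R$ is
$$\Phi(R)=\sum_{i\in S\cap R}(z_i-1)\int_0^1\prod_{j\in R\setminus\{i\}}(1-t+tz_j)\,dt.$$
We have $|1-t+tz_j|^2=1-t(1-t)|z_j-1|^2$. So the integral of the modulus of the product is at most $C/(1+V_R)$, even with one more factor omitted. Also
$$\sum_{i\in S\cap R}|z_i-1|\le(|S\cap R|\,V_R)^{1/2}.$$
In particular, $|\mathbb EF|\le C|S|^{1/2}$.

Reveal the order one index at a time. When $j$ is drawn from the remaining set $R$, the squared increment of the Doob martingale of $F$ is
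$$\big|\mathbf 1_S(j)(z_j-1)+z_j\Phi(R\setminus\{j\})-\Phi(R)\big|^2\le C\Big(\mathbf 1_S(j)+\frac{|z_j-1|^2\,|S\cap R|}{1+V_R}\Big).$$
This is at most $C|S|$, and its conditional mean is at most $C|S\cap R|/|R|$. The ratio $|S\cap R|/|R|$ is a martingale. Hence, at every step, the conditional expectation of the sum of the current and all later squared increments is at most $C|S|$.

By the energy inequality (Garsia, 1973), such a bound implies that the $r$th moment of the total sum is at most $r!\,(C|S|)^r$. Burkholder's inequality completes the proof. ∎
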